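# Convergence of Slopes in Banach Spaces: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Pérez-Aros, Thibault and Zagrodny on sequences of lower semicontinuous proper convex functions satisfying their compactness type assumption (CTA). When the limit function is proper and bounded from below, the slopes converge epigraphically if and only if the subdifferentials converge in the Painlevé-Kuratowski sense, or equivalently in the bounded mixed way. The version with no prescribed limit function is proved as well. The argument needs no separable reduction. It is valid, under (CTA), in every Banach space, so the Asplund hypothesis can be dropped.

**Keywords:** Convex function, slope, epigraphical convergence, convergence of subdifferentials, ultrafilter.

**2020 Mathematics Subject Classification:** Primary: 49J52; secondary: 47H05, 49J53.

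## 1. Introduction

Daniilidis, Salas and Tapia-García [2] proved a finite-dimensional form of Attouch's theorem in which subdifferentials are replaced by slopes, provided the limit function is bounded from below. Pérez-Aros, Thibault and Zagrodny [9] showed by examples that convergence of slopes and convergence of subdifferentials differ in infinite dimension. For such limit functions, they recovered the equivalence in separable Banach spaces under a compactness condition (CTA). In [8, Theorems 4.9 and 4.10] they extended it to Asplund spaces. That proof combines the results of [9], including a selection theorem of Zarankiewicz type, with the determination theorem of [12] and several separable reduction theorems for rich families.

The present note proves both theorems of [8] directly, under (CTA), in an arbitrary Banach space. The idea is to take limits along a free ultrafilter instead of extracting subsequences. Such limits always exist, so neither a selection theorem nor a passage to separable subspaces is needed. Under (CTA), the limit of the subdifferentials along an ultrafilter is a subdifferential $\partial g$, and the limit of the slopes is the slope of $g$. A convex function bounded from below is determined by its slope up to a constant. Hence, if the slopes converge to the slope of such a function, all ultrafilters give the same $\partial g$, and the subdifferentials converge.

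Beyond basic functional analysis, we use only Ekeland's principle, the subdifferential sum rule, and Rockafellar's potential of a cyclically monotone set. No result of [8, 9, 12] is assumed. Several steps adapt known arguments, which are credited where they occur. The contribution is their use along ultrafilters, and the resulting removal of the Asplund hypothesis.

Section 2 contains the definitions and the classical tools. Section 3 gives a brief proof of determination by slopes. Section 4 identifies the ultrafilter limits and deduces the two theorems.

## 2. Convergence of sets along ultrafilters

Throughout, $(E,\|\cdot\|)$ is a real Banach space with dual $(E^*,\|\cdot\|_*)$, and $|||\cdot|||$ is an equivalent norm on $E$ with dual norm $|||\cdot|||_*$. The letter $\mathcal U$ always denotes a free ultrafilter on $\mathbb N$. We recall that the cluster points of a sequence are exactly its limits along free ultrafilters, and that a sequence in a compact Hausdorff space has a limit along every $\mathcal U$. For such a limit, the sequence need only be defined on some set $K\in\mathcal U$.

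For subsets $S_k$ of a normed space, with $d(z,\emptyset)=+\infty$, put

$$\operatorname{Li}S_k:=\{z\mid \lim_k d(z,S_k)=0\},\qquad \operatorname{Ls}S_k:=\{z\mid \liminf_k d(z,S_k)=0\},$$

$$\operatorname{Lim}_{\mathcal U}S_k:=\{z\mid \lim_{\mathcal U} d(z,S_k)=0\}.$$

Thus $z\in\operatorname{Lim}_{\mathcal U}S_k$ if and only if some bounded family $z_k\in S_k$, $k\in K\in\mathcal U$, converges to $z$ along $\mathcal U$. Limits of this kind are classical; compare Mrówka's compactness theorem in [1, Section 5.2]. Considering the cluster points of $d(z,S_k)$ in $[0,+\infty]$ gives

$$\operatorname{Li}S_k=\bigcap_{\mathcal U}\operatorname{Lim}_{\mathcal U}S_k,\qquad \operatorname{Ls}S_k=\bigcup_{\mathcal U}\operatorname{Lim}_{\mathcal U}S_k. \tag{1}$$

The *Painlevé-Kuratowski* convergence $S_k\xrightarrow{PK}S$ means $\operatorname{Li}S_k=S=\operatorname{Ls}S_k$. By (1), it holds if and only if $\operatorname{Lim}_{\mathcal U}S_k=S$ for every $\mathcal U$. For functions, the *epigraphical* convergence $\phi_k\xrightarrow{e}\phi$ means $\operatorname{epi}\phi_k\xrightarrow{PK}\operatorname{epi}\phi$ in $E\times\mathbb R$.

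**Definition 2.1.** [8, Definition 2.4] Let $S_k\subset E\times E^*$.

- $\mathcal A_i$ is the set of $(a,a^*)$ for which there are $(a_k,a_k^*)\in S_k$, for large $k$, such that $a_k\to a$ and $a^*$ is the unique weak\* cluster point of each subsequence of $\{a_k^*\}$.
- $\mathcal A_s$ is the set of $(a,a^*)$ for which there are an increasing $j:\mathbb N\to\mathbb N$ and $(a_k,a_k^*)\in S_{j(k)}$ such that $a_k\to a$, and $\{a_k^*\}$ is bounded and has $a^*$ as a weak\* cluster point.

The *bounded mixed* convergence $S_k\xrightarrow{b\mu}S$ means $\mathcal A_i=S=\mathcal A_s$.

We also let $\mathcal A_{\mathcal U}$ be the set of $(a,a^*)$ for which there is a bounded family $(a_k,a_k^*)\in S_k$, $k\in K\in\mathcal U$, such that along $\mathcal U$ one has $a_k\to a$ in norm and $a_k^*\to a^*$ weak\*. Then

$$\operatorname{Li}S_k\subset\mathcal A_i\subset\bigcap_{\mathcal U}\mathcal A_{\mathcal U},\qquad \operatorname{Ls}S_k\subset\mathcal A_s\subset\bigcup_{\mathcal U}\mathcal A_{\mathcal U}. \tag{2}$$

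The first inclusion in each chain is clear. In the definition of $\mathcal A_i$, no subsequence of $\{a_k^*\}$ can avoid a weak\* neighbourhood of $a^*$. So $a_k^*\to a^*$ weak\*, and $\{a_k^*\}$ is bounded by the Banach-Steinhaus theorem. For $\mathcal A_s$, reindex the pairs by $K=j(\mathbb N)$ and take $\mathcal U\ni K$ along which the cluster point $a^*$ is the limit.

We identify a subdifferential with its graph. The *slopes* of a lower semicontinuous (lsc) convex function $g:E\to\mathbb R\cup\{+\infty\}$ for the two norms are

$$s_g(x):=\inf\{\|x^*\|_*\mid x^*\in\partial g(x)\},\qquad t_g(x):=\inf\{|||x^*|||_*\mid x^*\in\partial g(x)\},$$

with $\inf\emptyset=+\infty$. Finite infima are attained, by weak\* compactness. If $g\equiv+\infty$, then $\partial g=\emptyset$ and both slopes are identically $+\infty$. If $s_g(x)\le r<+\infty$, then $g(x)$ is finite and the subgradient inequality gives

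$$g(x)\le g(y)+r\|x-y\|\quad\text{for all }y\in E. \tag{3}$$

The compactness condition of [8, 9], for a sequence $\{f_k\}$ of lsc proper convex functions on $E$, is the following.

**(CTA)** Whenever $(a,a^*)\in E\times E^*$, $j:\mathbb N\to\mathbb N$ is increasing, and $(b_k,b_k^*)\in\partial f_{j(k)}$ form a bounded sequence with

$$\|b_k^*-a^*\|_*^2+\|b_k-a\|^2+2\langle b_k^*-a^*,b_k-a\rangle\to0,$$

the sequence $\{b_k\}$ has a norm convergent subsequence.

We shall use three classical facts.

**(F1) Sum rule** [10, Section 3]. If $h$ is lsc proper convex and $\varphi$ is finite, continuous and convex, then $\partial(h+\varphi)=\partial h+\partial\varphi$. Also, the subdifferential of $\frac12\|\cdot\|^2$ at $u$ is

$$J(u):=\{p\in E^*\mid \|p\|_*=\|u\|,\ \langle p,u\rangle=\|u\|^2\}.$$

**(F2) Ekeland's principle** [3], [10, Section 3]. If $h$ is lsc and bounded from below, $h(x)<+\infty$ and $r>0$, there is $y$ which minimizes $h+r\|\cdot-y\|$ and satisfies $r\|y-x\|\le h(x)-h(y)$. When $h$ is convex, (F1) then gives $s_h(y)\le r$.

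**(F3) Rockafellar's potential** [11, Theorem 1]. A set $M\subset E\times E^*$ is *cyclically monotone* if $\sum_{i=1}^n\langle x_i^*,x_{i+1}-x_i\rangle\le0$ whenever $(x_i,x_i^*)\in M$ for $i=1,\dots,n$ and $x_{n+1}=x_1$. Subdifferentials are cyclically monotone, hence monotone. Conversely, every nonempty cyclically monotone set is contained in $\partial g$ for some lsc proper convex function $g$ on $E$.

## 3. Determination by slopes in Banach spaces

The two results of this section are known, and we prove them so that no part of the work is left to a citation. Lemma 3.1 is a variant of [12, Lemma 4.2]. Lemma 3.2 is the determination theorem of Thibault and Zagrodny [12]; see [4] for another proof. The descent sequence used below is that of Lê and Tapia-García [6, Proposition 2.4 and Remark 2.5], whose integration formula [6, Theorem 6.10] involves the same sums.

**Lemma 3.1.** *Let $h$ be an lsc proper convex function on $E$. Let $x_n\in E$ and $r_n\in[0,+\infty)$, $n\ge1$, satisfy*

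$$s_h(x_n)\le r_n,\qquad r_n\to0,\qquad \sigma:=\sum_{n\ge1}r_n\|x_{n+1}-x_n\|<+\infty.$$

*Then $\inf_E h\ge h(x_1)-\sigma>-\infty$.*

**Proof.** Fix $y\in E$, $m\in\mathbb N$ and $\varepsilon>0$, and let $n\ge m$ be the first index with $r_n\le\varepsilon$. Applying (3) along $x_1,\dots,x_n,y$ yields

$$h(x_1)\le h(y)+\sigma+r_n\|x_n-y\|.$$

Since $r_n\le\varepsilon<r_i$ for $m\le i<n$, the triangle inequality gives

$$r_n\|x_n-y\|\le\varepsilon\|x_m-y\|+\sum_{i\ge m}r_i\|x_{i+1}-x_i\|.$$

Letting $\varepsilon\downarrow0$ and then $m\to\infty$, we obtain $h(x_1)\le h(y)+\sigma$. $\square$

**Lemma 3.2.** *Let $g,h$ be lsc proper convex functions on $E$ with $s_g=s_h$, and let $g$ be bounded from below. Then $h$ is bounded from below and $h-\inf_E h=g-\inf_E g$. In particular, $\partial h=\partial g$.*

**Proof.** Fix $x_0$ with $\delta:=g(x_0)-\inf_E g<+\infty$. Fix also $r>0$ and $\lambda>1$, and put $r_n:=r\lambda^{1-n}$. Repeated use of (F2) gives points $x_n$, $n\ge1$, with

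$$s_h(x_n)=s_g(x_n)\le r_n,\qquad r_n\|x_n-x_{n-1}\|\le g(x_{n-1})-g(x_n).$$

Hence $\|x_1-x_0\|\le\delta/r$ and, by telescoping,

$$\sum_{n\ge1}r_n\|x_{n+1}-x_n\|=\lambda\sum_{n\ge1}r_{n+1}\|x_{n+1}-x_n\|\le\lambda\delta.$$

By Lemma 3.1, $h$ is bounded from below and $h(x_1)\le\inf_E h+\lambda\delta$. As $r\to\infty$ the point $x_1$ tends to $x_0$, so $h(x_0)\le\inf_E h+\lambda\delta$ by lower semicontinuity. Letting $\lambda\downarrow1$ proves $h-\inf_E h\le g-\inf_E g$. Exchanging $g$ and $h$ gives the reverse inequality. $\square$

Both lemmas hold in any Banach space, so they also apply to the slopes $t_g,t_h$ in $(E,|||\cdot|||)$.

## 4. Convergence of subdifferentials and slopes in arbitrary Banach spaces

From now on, $\mathcal A_i$, $\mathcal A_s$ and $\mathcal A_{\mathcal U}$ refer to the sets $S_k=\partial f_k$.

The next proposition assumes no convergence at all. It is the ultrafilter counterpart of results of [9] on convergent sequences, recalled in [8, Proposition 2.6 and Theorem 3.1]. Its proof follows the Minty-type argument by approximate resolvents, which is used in [5, 7] to prove that subdifferentials are maximal monotone.

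**Proposition 4.1.** *Let $\{f_k\}$ be a sequence of lsc proper convex functions on the Banach space $E$ satisfying* (CTA). *For every $\mathcal U$ there is an lsc convex function $g=g_{\mathcal U}:E\to\mathbb R\cup\{+\infty\}$ such that*

$$\mathcal A_{\mathcal U}=\operatorname{Lim}_{\mathcal U}\partial f_k=\partial g, \tag{4}$$

$$\operatorname{Lim}_{\mathcal U}\operatorname{epi}t_{f_k}=\operatorname{epi}t_g. \tag{5}$$

**Proof.** Clearly $\operatorname{Lim}_{\mathcal U}\partial f_k\subset\mathcal A_{\mathcal U}$. If $\mathcal A_{\mathcal U}$ is empty, (4) holds with $g\equiv+\infty$. Otherwise, fix a bounded family $(u_k,u_k^*)\in\partial f_k$, $k\in K\in\mathcal U$.

Along $\mathcal U$, if $y_k\to y$ in norm and a bounded family $x_k^*$ tends weak\* to $x^*$, then $\langle x_k^*,y_k\rangle\to\langle x^*,y\rangle$. So $\mathcal A_{\mathcal U}$ inherits cyclic monotonicity from the sets $\partial f_k$. By (F3), $\mathcal A_{\mathcal U}\subset\partial g$ for some lsc proper convex $g$. To obtain (4), we fix $(a,a^*)\in\partial g$ and show that it belongs to $\operatorname{Lim}_{\mathcal U}\partial f_k$.

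For $k\in K$, the function $f_k-a^*+\frac12\|\cdot-a\|^2$ is bounded from below, because $f_k$ has a subgradient at $u_k$. By (F2) and (F1), there are $(b_k,b_k^*)\in\partial f_k$ and $p_k\in J(b_k-a)$ with $\|b_k^*-a^*+p_k\|_*\le1/k$. With $\rho_k:=\|b_k-a\|$, this gives

$$\|b_k^*-a^*\|_*\le\rho_k+\frac1k,\qquad \langle b_k^*-a^*,b_k-a\rangle\le-\rho_k^2+\frac{\rho_k}{k}. \tag{6}$$

Let $C$ bound $\|u_k-a\|$ and $\|u_k^*-a^*\|_*$ on $K$. Monotonicity of $\partial f_k$ and (6) yield

$$0\le\langle b_k^*-u_k^*,b_k-u_k\rangle\le-\rho_k^2+\rho_k+C(\rho_k+1)+C\rho_k+C^2.$$

So the $\rho_k$, and with them the pairs $(b_k,b_k^*)$, are bounded. Moreover, by (6),

$$0\le\|b_k^*-a^*\|_*^2+\rho_k^2+2\langle b_k^*-a^*,b_k-a\rangle\le\frac{4\rho_k}{k}+\frac1{k^2}\longrightarrow0\qquad(k\to\infty,\ k\in K).$$

Thus (CTA) applies along every infinite subset of $K$, and $\{b_k\mid k\in K\}$ is relatively norm compact.

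Consequently, along $\mathcal U$, the points $b_k$ have a norm limit $b$. By the Banach-Alaoglu theorem, the $b_k^*$ have a weak\* limit $b^*$ along $\mathcal U$. Then $(b,b^*)\in\mathcal A_{\mathcal U}\subset\partial g$, so monotonicity of $\partial g$ and (6) give

$$0\le\langle b^*-a^*,b-a\rangle=\lim_{\mathcal U}\langle b_k^*-a^*,b_k-a\rangle\le-\lim_{\mathcal U}\rho_k^2.$$

Hence $\lim_{\mathcal U}\rho_k=0$. By (6) again, $(b_k,b_k^*)\to(a,a^*)$ in norm along $\mathcal U$. This proves (4).

We turn to (5), where all limits are taken along $\mathcal U$. Let $(x,r)$ be the limit of a bounded family $(x_k,r_k)\in\operatorname{epi}t_{f_k}$, and choose $x_k^*\in\partial f_k(x_k)$ with $|||x_k^*|||_*\le r_k$. The weak\* limit $x^*$ of the $x_k^*$ satisfies $|||x^*|||_*\le r$ and $(x,x^*)\in\mathcal A_{\mathcal U}=\partial g$. So $t_g(x)\le r$.

Conversely, let $(x,r)\in\operatorname{epi}t_g$ and choose $x^*\in\partial g(x)$ with $|||x^*|||_*\le r$. By (4), $(x,x^*)$ is the norm limit of pairs $(x_k,x_k^*)\in\partial f_k$. The points $(x_k,\max\{r,|||x_k^*|||_*\})\in\operatorname{epi}t_{f_k}$ then converge to $(x,r)$. $\square$

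The first theorem contains [8, Theorem 4.9], in which $E$ is Asplund.

**Theorem 4.2.** *Let $(E,\|\cdot\|)$ be a Banach space, and let $\{f_k\}$ be a sequence of lsc proper convex functions on $E$ satisfying* (CTA) *for $\|\cdot\|$. Let $t_{f_k}$ be their slopes for any equivalent norm. Consider the assertions:*

(a) *$\{\partial f_k\}$ has a bounded mixed limit;*

(a') *$\{\partial f_k\}$ has a Painlevé-Kuratowski limit;*

(b) *$\{t_{f_k}\}$ has an epigraphical limit;*

(b') *$t_{f_k}\xrightarrow{e}\psi$, and some sequence $\{c_k\}$ in $E$ satisfies*

$$\psi(c_k)\to0,\qquad\sum_{k\ge1}\big(\psi(c_k)+\psi(c_{k+1})\big)\|c_k-c_{k+1}\|<+\infty.$$

*Then* (b') $\Rightarrow$ (a) $\Leftrightarrow$ (a') $\Rightarrow$ (b). *Under* (a), *there is an lsc convex function $f:E\to\mathbb R\cup\{+\infty\}$ such that the limits in* (a) *and* (a') *both equal $\partial f$, and $t_{f_k}\xrightarrow{e}t_f$. Under* (b'), *this function is proper and bounded from below, and $\psi=t_f$.*

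**Proof.** By (1), (2) and (4),

$$\operatorname{Li}\partial f_k=\mathcal A_i=\bigcap_{\mathcal U}\partial g_{\mathcal U},\qquad \operatorname{Ls}\partial f_k=\mathcal A_s=\bigcup_{\mathcal U}\partial g_{\mathcal U}. \tag{7}$$

So each of (a) and (a') says that $\partial g_{\mathcal U}$ does not depend on $\mathcal U$. In that case, let $f$ be any one of the functions $g_{\mathcal U}$. Both limits equal $\partial f$, and $t_{g_{\mathcal U}}=t_f$ for every $\mathcal U$. Then $t_{f_k}\xrightarrow{e}t_f$ by (5) and (1).

Now assume (b'). By (1) and (5), $t_{g_{\mathcal U}}=\psi$ for every $\mathcal U$. After discarding finitely many terms, all the values $\psi(c_k)$ are finite, so each $g_{\mathcal U}$ is proper. Lemma 3.1, applied in $(E,|||\cdot|||)$ with $x_n=c_n$ and $r_n=\psi(c_n)$, shows that each $g_{\mathcal U}$ is bounded from below. By Lemma 3.2, these functions all have the same subdifferential. This gives (a) and the last assertion. $\square$

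The second theorem contains [8, Theorem 4.10].

**Theorem 4.3.** *Let $E$, $\{f_k\}$ and the slopes be as in Theorem 4.2, so that* (CTA) *holds. Let $f$ be an lsc proper convex function on $E$ bounded from below. The following are equivalent:*

$$\text{(a) }\ \partial f_k\xrightarrow{PK}\partial f;\qquad\text{(b) }\ \partial f_k\xrightarrow{b\mu}\partial f;\qquad\text{(c) }\ t_{f_k}\xrightarrow{e}t_f.$$

**Proof.** A slope depends only on the subdifferential, so Theorem 4.2 gives (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c). If (c) holds, then $t_{g_{\mathcal U}}=t_f$ for every $\mathcal U$, by (1) and (5). By (F2), $t_f$ is finite somewhere, so $g_{\mathcal U}$ is proper. Lemma 3.2 yields $\partial g_{\mathcal U}=\partial f$ for every $\mathcal U$, and (a) follows from (7). $\square$

**Remark 4.4.** Theorems 4.2 and 4.3 also contain [8, Theorem 3.3], on separable spaces, and [8, Theorem 4.11]. The latter assumes the stronger condition (SCTA), which asks for the conclusion of (CTA) for every bounded sequence $(b_k,b_k^*)\in\partial f_{j(k)}$.

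The present hypotheses are strictly weaker. Let $H$ be a nonseparable Hilbert space and $E=H\oplus_2\ell^1$, which is neither separable nor Asplund. Let every $f_k$ be the indicator function of $H\times\{0\}$, so that (SCTA) fails. For $a=(u,v)$, $a^*=(u^*,v^*)$ and $b_k=(x_k,0)$, the expression in (CTA) is $\|x_k-u-u^*\|^2$ plus a nonnegative term from $\ell^1$. Hence (CTA) holds.
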